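# The Secret-Key Cost of Preserving Network Topology by Noise: Metric, Limits, and Optimal Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adding vanishing noises to the nodal states is a way to conceal the topology of a network system without changing its limit. Such noises can defeat the least-squares estimator, but how slowly they can make the error of the *best* estimator decay has remained unknown. This paper shows that the answer is set by the length of a secret key shared by the nodes. We consider undirected consensus networks with fixed size $n\ge3$ and a fixed spectral gap. The noise law is public, does not depend on the topology, and has polynomially bounded amplitude and density per sample. Its distribution and time dependence are otherwise arbitrary. With $T$ observations and key entropy $H\le T$, the largest enforceable minimax error lies between constant multiples of $T^{-1/2}+H/T$ and $\sqrt{\log T/T}+H/T$. Thus time dependence and keys of $O(\sqrt T)$ bits gain at most a factor $\sqrt{\log T}$ over the parametric rate, and a constant error requires a key linear in $T$. The upper bound extends to directed networks whose nodes have comparable noise levels. For each $\gamma\in(0,1/2)$, we also construct one noise process that keeps the exact consensus value of undirected networks, uses $O(T^{1-\gamma})$ key bits by time $T$, and enforces the optimal error order $T^{-\gamma}$ at every horizon.

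## I. Introduction

The topology of a network system (NS) determines how information flows among its nodes. An adversary who learns it can locate the critical nodes, and recorded trajectories are often enough for this purpose. It is therefore desirable to conceal the topology while the nodes still complete their cooperative task.

Topology inference is well understood under regular noises. Finite-sample rates are known for i.i.d. noises [1], [2], and reconstruction under stationary colored noises that are uncorrelated across nodes is studied in [3], [4]. A defender, however, need not use a stationary, mixing or Gaussian noise.

On the preservation side, differential privacy has been applied to the topology in [5], and noises with vanishing sums protect the initial states in [6]. The closest work is that of Li, Wang, He, Chen and Guan [7]. They ask for the noise that makes the inference error decay most slowly subject to zero asymptotic state deviation. They study ordinary least squares (OLS) through a trace-based ratio, and propose time-dependent noises to keep its error away from zero. Later work modifies the topology by feedback [8], [9]. The latter assumes that the observer does not know the design, and remarks that added noises may still permit identification over long horizons. To our knowledge, the rate problem of [7] has not been solved against an unrestricted adversary who knows the design.

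This paper solves it up to a factor $\sqrt{\log T}$, for undirected networks and topology-independent noises with polynomially bounded amplitude and density. There are two challenges. First, an arbitrary noise law offers no mixing or concentration on which to base an estimator. Second, the weights form a continuum, so separating each pair of topologies does not suffice. The contributions are as follows.

- (*Metric*) We introduce a metric $R(T)$ that depends only on the dependence *between the nodes'* noise sequences. It is at most $H/T$ when the nodes share a key of entropy $H$.
- (*Limits*) For every noise in the above class, some estimator has error $O(R(T)+\sqrt{\log T/T})$. Directed networks are covered when the noise levels are comparable. In particular, the finite-lag designs of [7], with innovations of bounded density, do not preserve the topology asymptotically.
- (*Optimal design*) A secret filter that weakly mixes the nodes' noises enforces an error of order $H/T$ with zero asymptotic state deviation. A blockwise version achieves each rate $T^{-\gamma}$, $0<\gamma<1/2$, along every segment of undirected topologies, with an order-optimal key.

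These results contrast with state secrecy, where a few key bits can already cause a large distortion [10].

Section II formulates the problem and Section III presents the metric. Section IV gives the limits, Section V gives the designs, and Section VI concludes. The longer proofs are in the Appendix.

## II. Preliminaries and Problem Formulation

### A. Notations

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. The symbol $\|\cdot\|_1$ denotes the $L^1$ norm, so the total variation (TV) distance is half of it. Let $\Pi=\mathbf 1\mathbf 1^{\mathsf T}/n$ and $N=nT$, with $T\ge4$. Logarithms are natural, and $H(\cdot)$, $h(\cdot)$ and $I(\cdot\,;\cdot)$ are entropy, differential entropy and mutual information.

For $Y=(Y_0,\dots,Y_{T-1})\in\mathbb R^N$, let $Y^i$ be the sequence of node $i$, $Y^{-i}$ the other sequences, and $Y_{<t}$ the past. Given a random variable $K$, the conditional total correlation is
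$$\mathsf{TC}(Y|K)=\mathbb E\,\mathrm{KL}\Big(P_{Y|K}\,\Big\|\,\bigotimes_iP_{Y^i|K}\Big).$$
It equals $\sum_ih(Y^i|K)-h(Y|K)$ when these terms are finite. The letters $C,c$ denote positive constants that may change between lines and never depend on $T$.

### B. System Model

The NS starts from a fixed $x_0\in\mathbb R^n$ and evolves by
$$x_{t+1}=Wx_t+\xi_t,\tag{1}$$
where $w_{ij}>0$ when node $i$ uses the state of node $j$. The ideal state is $x_t^*=W^tx_0$.

**Assumption 1.** Fix $\rho\in(0,1)$ and $c_0\ge1$. The matrix $W$ is non-negative and row-stochastic, and lies in one of two classes:

- the undirected class $\mathcal W_u$, in which $W=W^{\mathsf T}$ and $\|W-\Pi\|\le\rho$;
- the directed class $\mathcal W_d$, in which $\|W^t-\mathbf 1\pi_W^{\mathsf T}\|\le c_0\rho^t$ for all $t\ge0$ and some probability vector $\pi_W$.

**Assumption 2.** The law of $\xi=(\xi_0,\dots,\xi_{T-1})$ does not depend on $W$. There are $\kappa\ge\log T$, $\Lambda\in[1,e^\kappa]$ and $\sigma_t\in[e^{-\kappa},e^\kappa]$ such that $\xi$ has a density bounded by $\prod_t(\Lambda/\sigma_t)^n$, and
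$$\Pr\Big(\sum_t\|\xi_t\|^2/\sigma_t^2>N\Big)\le T^{-1/2}.\tag{2}$$

For example, any law with density at most $T^{aN}$ and $\mathbb E\|\xi_t\|^2\le nT^{2a}$ qualifies with $\kappa=(2a+1)\log T$. A bounded $\Lambda$ is our meaning of *comparable noise levels*.

### C. Topology Inference and Preservation

The adversary knows the noise law and observes $x_0,\dots,x_T$. Its optimal error is
$$\mathcal E_u(T)=\inf_{\hat W}\sup_{W\in\mathcal W_u}\mathbb E\|\hat W-W\|,$$
and $\mathcal E_d(T)$ is defined likewise on $\mathcal W_d$.

The noise *uses key entropy at most $H$ by time $T$* if $\xi^1,\dots,\xi^n$ are conditionally independent given a discrete variable $K$ with $H(K)\le H$. The key is hidden from the adversary. Each node has unlimited private randomness and memory. The designs of [7] have $H=0$.

### D. Problem of Interest

Fix $a\ge1$. We seek the value of
$$\mathcal E^*(T,H)=\sup\ \mathcal E_u(T),\tag{3}$$
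where the supremum is over the noise processes that

1. satisfy Assumption 2 at horizon $T$ with $\kappa=a\log T$;
2. use key entropy at most $H$ by time $T$;
3. give $x_t-x_t^*\to0$ almost surely for every $W\in\mathcal W_u$.

## III. Metric Design Under Arbitrary Noises

This section derives the metric from two inequalities for a single link, and then relates it to the distance between topologies.

### A. Metric Design From a Single Link

Suppose that two topologies explain the same trajectory, and that their weights $w_{ij}$ differ by $\delta$. Let $U$ be the noise of node $j$ and $V$ the next noise of node $i$ under the first explanation. Given the other variables, the second explanation replaces $V$ by $V+\delta U$. The following lemma shows that the two versions cannot both be nearly independent of $U$, unless $V$ is much more spread out than $\delta U$. It is in the spirit of the Darmois–Skitovich theorem [11].

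**Lemma 1.** Let $(U,V)\in\mathbb R^2$ have finite variances and finite joint differential entropy. Let $\delta\ne0$, $V'=V+\delta U$ and
$$\tau=\|P_{UV}-P_U\otimes P_V\|_1+\|P_{UV'}-P_U\otimes P_{V'}\|_1.$$
Then
$$\log|\delta|\le\log\tau+h(V)-h(U)+I(U;V')+30.$$

*Proof.* See Appendix A. ∎

A key can create dependence only by influencing both variables. Its effect is therefore a product of two small terms.

**Lemma 2.** For any $(U,V,K)$,
$$\|P_{UV}-P_U\otimes P_V\|_1\le\sqrt{2I(U;V|K)}+2I(K;U,V).$$

*Proof.* The signed measure on the left equals
$$\mathbb E[P_{UV|K}-P_{U|K}\otimes P_{V|K}]+\mathbb E[(P_{U|K}-P_U)\otimes(P_{V|K}-P_V)].$$
By the Pinsker and Cauchy–Schwarz inequalities, the two terms have norms at most $\sqrt{2I(U;V|K)}$ and $2\sqrt{I(K;U)I(K;V)}$. ∎

This motivates the following metric.

- **The cross-node dependence rate:**
$$R(T)=\inf_K\Big\{\frac{I(K;\xi)}T+\sqrt{\frac{\mathsf{TC}(\xi|K)}T}\Big\},\tag{4}$$
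where $K$ ranges over standard Borel random variables defined jointly with $\xi$.

The two informations in (4) are those traded off in Wyner's common information [12] and its relaxation [13]. Taking $K$ to be the key, or a constant, gives
$$R(T)\le H/T,\qquad R(T)\le\sqrt{\mathsf{TC}(\xi)/T}.\tag{5}$$

### B. Relationship With the Topology Mismatch

The entropy difference in Lemma 1 telescopes when it is summed over time and over both directions of a link. This yields the next result.

**Lemma 3.** Let $\kappa,\Lambda,\sigma_t$ lie in the ranges of Assumption 2, with $\kappa\le T$. Let $Y\in\mathbb R^N$ satisfy
$$\sum_t\mathbb E\|Y_t\|^2/\sigma_t^2\le2N,\qquad h(Y)\ge n\sum_t\log\sigma_t-N\log(e\Lambda).\tag{6}$$
Let $\Delta$ be a difference of two stochastic matrices, and let
$$Y'_t=Y_t+\Delta Y_{t-1}+\phi_t(Y_{<t-1}),$$
where $\phi_t$ is affine and $Y_{-1}=0$. For any $K,K'$, put
$$\iota=I(K;Y)+I(K';Y'),\qquad J=\mathsf{TC}(Y|K)+\mathsf{TC}(Y'|K').$$
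Then
$$\|\Delta\|\le C_1\big(\iota/T+\sqrt{J/T}\big).$$
The constant $C_1$ depends only on $n$ if $\Delta$ is symmetric, and only on $(n,\Lambda)$ otherwise.

*Proof.* See Appendix B. ∎

## IV. Limits of Topology Preservation

This section turns the comparison of two explanations into an estimator for all topologies.

### A. Handling Real-Valued Weights

To apply Lemma 3, we must condition on two candidate topologies. Their exact values can carry infinite information about the noise, so we condition on rounded values and cover the rounding error by a small Gaussian perturbation. A perturbation that is independent across nodes under one topology is correlated under the other. The next lemma shows that this effect is of second order, with a small coefficient on average over many scales.

**Lemma 4.** Let $B\ge e$, and let $X\in\mathbb R^N$ satisfy $\|X\|\le B$ and $h(X|K)\ge-N\log B$. Let $M$ be a symmetric $N\times N$ matrix, and let $Z\sim\mathcal N(0,e^M)$ be independent of $(X,K)$. Let $\mathbb E_s$ average $\log s$ uniformly over an interval of length $\ell$ on which $se^{\|M\|}\le B^2$. Then, for an absolute constant $C$,
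$$\mathbb E_s\,\mathsf{TC}(X+\sqrt sZ|K)\le2\,\mathsf{TC}(X|K)+C\|M\|^2\,\frac{N\log B}{\ell}.$$

*Proof.* See Appendix C. ∎

### B. Topology Inference Against Arbitrary Noises

**Theorem 1.** Under Assumptions 1 and 2,
$$\mathcal E_u(T)\le C\Big(R(T)+\sqrt{\kappa/T}\Big),\tag{7}$$
where $C$ depends only on $(n,\rho,x_0)$. The same bound holds for $\mathcal E_d(T)$, with $C$ depending also on $(c_0,\Lambda)$.

*Proof.* See Appendix D. ∎

The estimator depends on the noise law. It is obtained from a minimax theorem, and we do not claim that it is computationally efficient.

**Corollary 1.** Suppose that Assumption 2 holds at every horizon.

1. If $\kappa=O(\log T)$ and the key entropy is $O(\sqrt T)$, then $\mathcal E_u(T)=O(\sqrt{\log T/T})$.
2. If $\kappa$ and the key entropy are both $o(T)$, then $\mathcal E_u(T)\to0$. If, in addition, the nonzero weights have a known positive lower bound, the undirected edge set can be recovered with probability tending to one.

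*Proof.* Combine (5) and (7). For the edge set, threshold the estimate and apply Markov's inequality. ∎

**Corollary 2.** Let $\xi_t=\sum_{l=0}^kp_l\theta_{t-l}$ with $p_0\ne0$, where $\theta_t^i=(t+1)^{-\alpha/2}\epsilon_t^i$ for $t\ge0$, $\theta_t=0$ for $t<0$, and $\alpha\ge0$. Suppose that the $\epsilon_t^i$ are i.i.d. with bounded density and finite fourth moment. Then $\mathcal E_d(T)=O(\sqrt{\log T/T})$.

*Proof.* Here $R(T)=0$. Take $\sigma_t=C(t+1)^{-\alpha/2}$. The triangular map $\epsilon\mapsto\xi$ gives the density bound with constant $\Lambda$, and Chebyshev's inequality gives (2). ∎

Hence the non-vanishing error reported in [7] is specific to the estimator considered there.

**Remark 1.** Some excitation assumption is necessary. Without noise, the matrices $\Pi+\lambda vv^{\mathsf T}$ with $v\perp\mathbf 1,x_0$ all give the same trajectory. The dependence on $\Lambda$ is also necessary for directed networks. Suppose that nodes 1 and 2 average each other, node 3 listens to both, and nobody listens to node 3. With white Gaussian noises of standard deviations $1,1,T$, the Fisher information about the split between $w_{31}$ and $w_{32}$ is $O(1/T)$.

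## V. Topology Preservation by Keyed Noises

This section constructs noises that attain the term $H/T$, and then determines the value of (3).

### A. Decaying Noises With a Secret Mixing Filter

The idea is to pass the noises through a random matrix filter close to the identity. The adversary sees the combined effect of the filter and the network, and cannot tell which of them caused a small coupling.

Fix $\alpha>0$, $\gamma\in(0,1/2)$ and $r\in(\rho,1)$, and let $\sigma_t=(t+1)^{-\alpha/2}$. Divide time into the blocks $\mathcal T_b=\{t:2^b\le t+1<2^{b+1}\}$, $b\ge0$. Set
$$\beta_b=\beta2^{-\gamma b},\qquad L_b=L(b+1),\qquad G_{b,k}=\beta_br^k\Gamma_{b,k}\quad(1\le k\le L_b).$$
Here $\beta$ is a small constant, $L$ is a large integer, and all entries of the $n\times n$ matrices $\Gamma_{b,k}$ are i.i.d. with density $\varphi(y)=\cos^2(\pi y/2)$ on $[-1,1]$. Draw independent $\theta_t\sim\mathcal N(0,\sigma_t^2I)$ and $\nu\sim\mathcal N(0,I-\Pi)$. For $t\in\mathcal T_b$, the *ideal noise* is
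$$\zeta_t=\theta_t+\sum_{1\le k\le L_b,\ t-k\in\mathcal T_b}G_{b,k}\theta_{t-k},\qquad S_t=\nu+\zeta_t,\qquad\xi_t=S_t-S_{t-1},\tag{8}$$
with $S_{-1}=0$. The differencing is taken from [6], [7].

Write $\zeta=\mathcal G\theta$. Let $F_b$ be the $b$-th diagonal block of $\mathcal G$ in the coordinates normalized by $\sigma_t$. Since $\sigma_{t-k}/\sigma_t\le(1+k)^{\alpha/2}$, a small $\beta$ ensures
$$\|F_b-I\|\le\varepsilon_b:=n\beta_b\sum_{k\ge1}r^k(1+k)^{\alpha/2}\le\tfrac12.\tag{9}$$
The normalized block of $\zeta$ therefore has the law of
$$m_b+(1-\varepsilon_b)\eta_b.\tag{10}$$
Here $\eta_b$ is standard Gaussian and can be drawn privately, coordinate by coordinate. Given the filter, the independent shared signal $m_b$ is centered Gaussian with covariance
$$0\preceq F_bF_b^{\mathsf T}-(1-\varepsilon_b)^2I\preceq4\varepsilon_bI.$$

The *keyed noise* follows Wyner's codebook method [12]. It selects $m_b$ from a public codebook by a uniform secret index, and replaces $\nu$ on $\mathcal T_b$ by a rounded value $\nu^{(b)}$.

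### B. State Deviation and Preservation Analysis

**Theorem 2.** For every $\alpha>0$ and $\gamma\in(0,1/2)$, the codebooks can be chosen, independently of $W$ and $x_0$, so that the keyed noise has the following properties.

1. For every $T$, it uses key entropy at most $CT^{1-\gamma}$ and satisfies Assumption 2 with $\Lambda\le C$ and $\kappa\le C\log T$.
2. For every $W\in\mathcal W_u$, $x_t-x_t^*\to0$ almost surely.
3. For all distinct $W_0,W_1\in\mathcal W_u$, every $T$ and every estimator, some $W$ on the segment $[W_0,W_1]$ satisfies
$$\Pr\big(\|\hat W-W\|\ge c\|W_1-W_0\|\,T^{-\gamma}\big)\ge\tfrac14.$$

The constants depend only on $(n,\rho,\alpha,\gamma,x_0)$.

*Proof.* See Appendix E. ∎

By Theorem 1, this noise has $\mathcal E_u(T)=\Theta(T^{-\gamma})$. No noise with $\kappa=O(\log T)$ achieves this order with key entropy $o(T^{1-\gamma})$. If $W_0$ and $W_1$ differ in one link, part 3 protects that link even when all other link weights are known. The variance exponent $\alpha$ has no effect on the rate.

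### C. The Optimal Tradeoff

**Theorem 3.** Let $n\ge3$. For all sufficiently large $T$ and all $0\le H\le T$,
$$c\Big(\frac1{\sqrt T}+\frac HT\Big)\le\mathcal E^*(T,H)\le C\Big(\sqrt{\frac{\log T}T}+\frac HT\Big),$$
where $c,C$ depend only on $(n,\rho,a,x_0)$. In particular, $\mathcal E^*(T,H)=\Theta(H/T)$ for $\sqrt{T\log T}\le H\le T$.

*Proof.* See Appendix F. ∎

**Remark 2.** Both terms of (4) have the right order. Theorem 3 shows this for the first term. For the second, the ideal noise of Appendix F enforces an error of order $\beta$, while comparison with white noise gives $\mathsf{TC}(\xi)\le\frac12\mathbb E\|\mathcal G-I\|_F^2\le2\beta^2N$.

## VI. Conclusions

We studied topology preservation against an adversary who knows the noise design and may use any estimator. For undirected networks and topology-independent noises with polynomially bounded amplitude and density, the optimal error is $T^{-1/2}+H/T$, up to constants and a factor $\sqrt{\log T}$ in the first term. A secret mixing filter attains the second term while keeping the exact consensus value.

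Several questions are not settled here: i) removing the logarithmic gap and finding the dependence on $n$; ii) obtaining a constant error from a single infinite-horizon design with a finite key rate, since Theorem 3 reaches this endpoint one horizon at a time; iii) treating noises that use feedback from the neighbors or have no density.

## Appendix

### A. Proof of Lemma 1

Replacing $U$ by $\delta U$, we may take $\delta=1$. It suffices to prove the inequality with $\tau$ replaced by any upper bound on it in $(0,4]$. Let $p,p',p_U$ be the densities of $V,V',U$.

Given $U=u$, the law of $V'$ is that of $V$ shifted by $u$. Hence $\mathbb E\|p(\cdot-U)-p'\|_1\le\tau$. Let $\tilde U,\tilde V$ be copies of $U,V$ such that $U,\tilde U,\tilde V$ are independent. For an integer $k\ge1$, put $D=k(U-\tilde U)$. Repeated use of the triangle inequality gives
$$\mathbb E\|p(\cdot+D)-p\|_1\le2k\tau.$$
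Consequently $\Pr(p(\tilde V+D)<p(\tilde V)/2)\le2k\tau$. Integrating over $U$ also gives $\mathbb E[p(\tilde V+D)/p_U(U)]\le1/k$. By Markov's inequality,
$$\Pr\big(p(\tilde V)>\lambda p_U(U)\big)\le2k\tau+\frac2{\lambda k}.$$
Replacing $\tilde V$ by $V$ adds at most $\tau/2$. Set $Q=p(V)/p_U(U)$ and $k=\lceil(\lambda\tau)^{-1/2}\rceil$. Then
$$\Pr(Q>\lambda)\le14\sqrt{\tau/\lambda}\qquad(\tau\le\lambda\le4).$$
It follows that
$$\mathbb E\log(Q/\tau)\le\int_\tau^4\Pr(Q>\lambda)\frac{d\lambda}\lambda+\mathbb E\log_+Q\le28+\mathbb E\log_+Q.$$

With $f$ the joint density of $(U,V)$, write
$$Q=\frac{f(U,V)}{p_U(U)p'(V')}\cdot\frac{p(V)p'(V')}{f(U,V)}.$$
The logarithm of the first factor has mean $I(U;V')$, and the reciprocal of that factor has mean at most one. The second factor has mean at most $\iint p(v)p'(u+v)\,du\,dv=1$. Since $\log_+y\le y$, we obtain $\mathbb E\log_+Q\le I(U;V')+2$. Finally, $\mathbb E\log Q=h(U)-h(V)$. ∎

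### B. Proof of Lemma 3

Since $\|\Delta\|\le n$, we may assume $\iota+J\le T$. Then
$$I(Y^i;Y^{-i})\le\mathsf{TC}(Y|K)+I(K;Y)\le T,\tag{11}$$
and the same holds for $Y'$.

*Part 1: Apply the single-link inequalities.* Fix $i\ne j$ with $\Delta_{ij}\ne0$. For $0\le t\le T-2$, let
$$\mathcal C_t=(Y_{<t},Y_t^{-j}),\qquad U=Y_t^j,\qquad V=Y_{t+1}^i,\qquad V'=V+\Delta_{ij}U.$$
The variable $\mathcal C_t$ is in bijection with $(Y'_{<t},Y_t'^{-j})$. Given $\mathcal C_t$, the pair $(Y_t'^j,Y_{t+1}'^i)$ is a translate of $(U,V')$. By (6), Lemma 1 applies to almost every conditional law. Let $\tau_t$ be the mean of its $\tau$.

Because $\mathcal C_t$ contains $Y^i_{\le t}$, the chain rule gives
$$\sum_tI(U;V|\mathcal C_t,K)\le\sum_tI(Y^i_{t+1};Y^{-i}|Y^i_{\le t},K)\le\mathsf{TC}(Y|K).$$
It also gives
$$\sum_tI(K;U,V|\mathcal C_t)\le\sum_tI(K;Y_t,Y_{t+1}|Y_{<t})\le2I(K;Y).$$
Both bounds have primed versions. Lemma 2 and the Cauchy–Schwarz inequality yield
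$$\sum_t\tau_t\le2\sqrt{TJ}+4\iota.\tag{12}$$

Put $a_t^i=h(Y_t^i|Y^i_{<t})$. Then $h(V|\mathcal C_t)\le a^i_{t+1}$. By the chain rule and (11), the non-negative quantities $a_t^j-h(U|\mathcal C_t)$ and $I(U;V'|\mathcal C_t)$ each sum to at most $T$. Lemma 1 and Jensen's inequality therefore give
$$\log|\Delta_{ij}|\le\log\tau_t+a^i_{t+1}-a_t^j+d_t+30,\qquad d_t\ge0,\quad\sum_td_t\le2T.\tag{13}$$

*Part 2: Average over time.* Take probability weights $\omega_t\propto(t+1)(T-1-t)$. They vanish at $t=-1$ and $t=T-1$, and satisfy $\omega_t\le2/T$ and $|\omega_t-\omega_{t-1}|\le8/T^2$. Averaging (13) and using (12), we get
$$|\Delta_{ij}|\le C\big(\iota/T+\sqrt{J/T}\big)e^{\Phi_{ij}},\qquad\Phi_{ij}=\sum_t\omega_t(a^i_{t+1}-a_t^j).\tag{14}$$
For any sequence $y_t$, summation by parts gives
$$\Big|\sum_t\omega_t(y_{t+1}-y_t)\Big|\le\frac8{T^2}\sum_t|y_t|.\tag{15}$$

Let $\bar a_t^i=a_t^i-\log\sigma_t$. The Gaussian entropy bound gives $\bar a_t^i\le\pi e\,\mathbb E(Y_t^i)^2/\sigma_t^2$. Also $\sum_{i,t}a_t^i\ge h(Y)$. Hence (6) implies
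$$\sum_{i,t}|\bar a_t^i|\le CN\log(e\Lambda),\qquad\sum_{i,t}|a_t^i|\le CN\kappa.\tag{16}$$

If $\Delta$ is symmetric, apply (15) to $y_t=a_t^i+a_t^j$. This gives $\Phi_{ij}+\Phi_{ji}\le Cn\kappa/T\le Cn$, and we multiply (14) by its version for $(j,i)$.

In general, apply (15) to $y_t=\log\sigma_t$, and use $\omega_t\le2/T$ with the first bound of (16). This gives $\Phi_{ij}\le Cn\log(e\Lambda)$.

In both cases the off-diagonal entries obey the claimed bound. The diagonal entries follow from $\Delta\mathbf 1=0$. ∎

### C. Proof of Lemma 4

We use de Bruijn's identity and its derivative [14], [15]. Let $p$ be the density of a bounded vector plus an independent $\mathcal N(0,\Psi)$, and let $Q=\nabla^2\log p$, evaluated at the sample. The matrix $Q$ is bounded, and $0\preceq-\mathbb EQ\preceq\Psi^{-1}$. Along $\Psi+\epsilon A$ with $A$ symmetric, the first two derivatives of the entropy are
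$$-\tfrac12\mathbb E\operatorname{tr}(AQ)\qquad\text{and}\qquad-\tfrac12\mathbb E\operatorname{tr}(AQAQ).\tag{17}$$
Both follow from $\partial_\epsilon p=\frac12\operatorname{tr}(A\nabla^2p)$ by integration by parts. We apply them conditionally on $K$.

For $|\lambda|\le1$, let $Z_\lambda\sim\mathcal N(0,e^{\lambda M})$. Let $\mathcal I$ be either the set of all coordinates or the set of coordinates of one node. Put
$$F(s,\lambda)=h(X^{\mathcal I}+\sqrt sZ_\lambda^{\mathcal I}|K),$$
and let $\Sigma(\lambda)$ be the corresponding principal submatrix of $e^{\lambda M}$. Then $\pm\Sigma'\preceq\|M\|\Sigma$ and $0\preceq\Sigma''\preceq\|M\|^2\Sigma$. By (17),
$$sF_s=-\tfrac s2\mathbb E\operatorname{tr}(\Sigma Q)\in[0,|\mathcal I|/2],\qquad-s^2F_{ss}=\tfrac{s^2}2\mathbb E\|\Sigma^{1/2}Q\Sigma^{1/2}\|_F^2,$$
$$F_{\lambda\lambda}=-\tfrac s2\mathbb E\operatorname{tr}(\Sigma''Q)-\tfrac{s^2}2\mathbb E\operatorname{tr}(\Sigma'Q\Sigma'Q).$$
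Therefore
$$|F_{\lambda\lambda}|\le\|M\|^2(sF_s-s^2F_{ss})=\|M\|^2\,\frac{\partial(2F-sF_s)}{\partial\log s}.$$
Since $h(X^{\mathcal I}|K)\le F\le\frac{|\mathcal I|}2\log(4\pi eB^2)$, averaging over $\log s$ gives
$$\mathbb E_s|F_{\lambda\lambda}|\le\frac{\|M\|^2}\ell\Big(|\mathcal I|\log(4\pi eB^2)-2h(X^{\mathcal I}|K)+\frac{|\mathcal I|}2\Big).$$

Sum over the $n+1$ choices of $\mathcal I$, using $\sum_ih(X^i|K)\ge h(X|K)$. The function $f(\lambda)=\mathbb E_s\mathsf{TC}(X+\sqrt sZ_\lambda|K)$ then satisfies $|f''|\le C\|M\|^2N\log B/\ell$. Now
$$f(1)\le2f(0)-f(-1)+\max|f''|.$$
Here $f(-1)\ge0$, and $f(0)\le\mathsf{TC}(X|K)$ by data processing. ∎

### D. Proof of Theorem 1

We may assume $R(T)\le1$. Fix $K$ attaining (4) to within $T^{-1/2}$. We shall choose a large constant $C_2$ and then a larger constant $C_3$. Put $\ell=C_2\kappa$ and $q=e^{-C_3\kappa}$. Until Part 4, the constants denoted by $C$ do not depend on $C_2$ or $C_3$.

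*Part 1: Reduce to two posterior samples.* Let $\mathcal B=\{\xi:\sum_t\|\xi_t\|^2/\sigma_t^2\le N\}$. If $\xi\in\mathcal B$, the trajectory lies in a fixed cube of side $e^{C\kappa}$, because $W$ is stochastic. Let $y$ record its cell in a grid of mesh $q$ on this cube, with one extra symbol for the exterior.

Consider the estimators that map this finite alphabet to stochastic matrices. They form a compact convex set. The Bayes risk is convex and continuous in the estimator, and affine in the prior. By the minimax theorem [16], the minimax risk equals the supremum of the optimal Bayes risks over finitely supported priors.

Fix such a prior. Let $(W',\xi',K')$ be a conditionally independent copy of $(W,\xi,K)$ given $y$, with trajectory $x'$. The two triples have the same law. As $W'$ is a randomized estimator, it suffices to bound $\mathbb E\|W-W'\|$.

Round $W,W'$ to points $\bar W,\bar W'$ of a $q$-net of the class with at most $(C/q)^{n^2}$ points. The label
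$$\Omega=\big(\bar W,\bar W',\mathbb 1\{\xi,\xi'\in\mathcal B\}\big)$$
takes at most $e^{C_4\kappa}$ values, where $C_4$ depends on $C_3$. We may assume $(C_4+1)\kappa\le T$, since otherwise (7) is trivial. Call a value *good* if its indicator is one and its probability is at least $e^{-(C_4+1)\kappa}$. The other values have total probability at most $3T^{-1/2}$.

In Parts 2 and 3 we condition on a good value. Under this conditional law, define
$$\iota_\Omega=I(K;\xi)+I(K';\xi'),\qquad J_\Omega=\mathsf{TC}(\xi|K)+\mathsf{TC}(\xi'|K').$$
We claim that $\Delta=\bar W-\bar W'$ satisfies
$$\|\Delta\|\le C\Big(\frac{\iota_\Omega+1}T+\sqrt{\frac{J_\Omega+1}T}\Big).\tag{18}$$
We may assume $\iota_\Omega\le T$. Conditioning multiplies the density bound by at most $e^T$. Thus $\xi$ and $\xi'$ satisfy the entropy bound in (6), and $h(\xi'|K')\ge-CN\kappa$.

*Part 2: Obtain an exact linear relation.* Let $\bar x$ be the trajectory of $\bar W$ driven by $\xi$, and put
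$$X_t=\bar x_{t+1}-\bar W'\bar x_t=\xi_t+\Delta\bar x_t.$$
The trajectories $x,x'$ lie in the same cell, and $\|\bar x-x\|\le qe^{C\kappa}$. Hence
$$\|X-\xi'\|\le qe^{C\kappa}.\tag{19}$$

Moreover, $X=g\xi+X^0$ with $X^0$ deterministic. The matrix $g$ is block lower triangular, with $I$ on the diagonal and $\Delta\bar W^{k-1}$ on the $k$-th subdiagonal. Its inverse has the same form with the blocks $-\Delta(\bar W')^{k-1}$, because $\bar x$ is also the trajectory of $\bar W'$ driven by $X$. Since $\Delta\mathbf 1=0$, Assumption 1 gives $\|g^{\pm1}\|\le1+C\|\Delta\|$. So $M=\log(gg^{\mathsf T})$ satisfies $\|M\|\le C\|\Delta\|$.

*Part 3: Smooth the rounding error.* Let $Z$ be an independent standard Gaussian vector. For $\log s\in[-2\kappa-\ell,-2\kappa]$, put
$$Y=\xi+\sqrt sZ,\qquad Y'=gY+X^0=X+\sqrt s\,gZ.$$
Since $s\le\sigma_t^2$, Lemma 3 applies to $(Y,Y')$.

We need an entropy continuity bound of the type in [17]. If $\|X_1\|,\|X_2\|\le B$ and $\|X_1-X_2\|\le\epsilon$, then
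$$|h(X_1+Z)-h(X_2+Z)|\le\epsilon(2B+\sqrt N).\tag{20}$$
Indeed, the density $p_2$ of $X_2+Z$ satisfies $\|\nabla\log p_2(z)\|\le\|z\|+B$. Thus
$$h(X_1+Z)\le-\mathbb E\log p_2(X_1+Z)\le h(X_2+Z)+\epsilon(2B+\sqrt N),$$
and the roles can be exchanged.

All eigenvalues of $sgg^{\mathsf T}$ and of its principal submatrices are at least $ce^{-(C_2+2)\kappa}$. Apply (20) after whitening, both unconditionally and given $K'$. By (19), for $C_3$ large in terms of $C_2$, replacing $X$ by $\xi'$ changes each of $I(K';Y')$ and $\mathsf{TC}(Y'|K')$ by at most one.

Now use data processing, and apply Lemma 4 to $\xi'$ with $B=e^{C\kappa}$. The quantities of Lemma 3 satisfy
$$\iota\le\iota_\Omega+1,\qquad\mathbb E_sJ\le2J_\Omega+1+C\|\Delta\|^2T/C_2.$$
Averaging that lemma over $s$ gives
$$\|\Delta\|\le C_1\Big(\frac{\iota_\Omega+1}T+\sqrt{\frac{2J_\Omega+1}T}+\|\Delta\|\sqrt{C/C_2}\Big).$$
Choose $C_2$ so that $C_1\sqrt{C/C_2}\le1/2$. This proves (18). On $\mathcal W_u$ the matrix $\Delta$ is symmetric, so no constant depends on $\Lambda$.

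*Part 4: Remove the conditioning.* Under the original law,
$$I(K;\xi|\Omega)\le I(K;\xi)+H(\Omega).$$
The product of the marginals minimizes the divergence among product laws, so
$$\mathsf{TC}(\xi|K,\Omega)\le\mathbb E\,\mathrm{KL}\Big(P_{\xi|K,\Omega}\Big\|\bigotimes_iP_{\xi^i|K}\Big)\le\mathsf{TC}(\xi|K)+H(\Omega).$$
The primed variables obey the same bounds, and $H(\Omega)\le C_4\kappa$. Average (18) by Jensen's inequality. Adding $2q$ for the rounding and $CT^{-1/2}$ for the values that are not good yields (7). ∎

### E. Proof of Theorem 2

We first treat the ideal noise. Since more data can only help the adversary, we may enlarge $T$ by a factor of at most two so that the horizon ends with a complete block.

Let $\Delta=W_1-W_0$ and $W_u=W_0+u\Delta$, where $2u-1$ is drawn from $\varphi$. The class $\mathcal W_u$ is convex, so $A_k=\Delta W_u^{k-1}$ satisfies $\|A_k\|\le2\rho^{k-1}$. Let $A$ be the block matrix with $A_k$ on its $k$-th subdiagonal.

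*Part 1: Move the topology without moving the trajectory.* We construct a smooth vector field on the variables $(u,\nu,\Gamma,\theta)$, denoted by a dot, such that $\dot u=1$ and $\dot x=0$. By (1), it suffices that $\dot\xi_t=-\Delta x_t$. After summation over time, this condition reads
$$\dot S_t=-\sum_{k=1}^{t+1}A_kx_0-\sum_{k=1}^tA_kS_{t-k}.$$
Set $\dot\nu=-\sum_{k\ge1}A_k(x_0+\nu)$, which lies in $\mathbf 1^\perp$. The condition becomes
$$\dot{\mathcal G}\theta+\mathcal G\dot\theta=-A\mathcal G\theta+d,\qquad d_t=\sum_{k>t+1}A_kx_0+\sum_{k>t}A_k\nu.\tag{21}$$
For $t\in\mathcal T_b$ and $k\ge1$, summing a geometric series gives
$$\|(A\mathcal G)_{t+k,t}\|\le C(\rho^k+\beta_br^k).\tag{22}$$

If also $t+k\in\mathcal T_b$ and $k\le L_b$, this block equals $D_{b,k}=\sum_{l=0}^{k-1}A_{k-l}G_{b,l}$, where $G_{b,0}=I$. The matrices $D_{b,k}$ obey the bound (22) for all $k\le L_b$. Let $\mathcal L$ consist of the remaining blocks of $A\mathcal G$. Then (21) is solved by
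$$\dot\Gamma_{b,k}=-\frac{D_{b,k}}{\beta_br^k},\qquad\dot\theta=\mathcal G^{-1}(d-\mathcal L\theta).$$
Apart from $u$, the component $\dot\Gamma_{b,k}$ depends only on the $\Gamma_{b,l}$ with $l<k$. Apart from $(u,\nu,\Gamma)$, the component $\dot\theta_t$ depends only on $\theta_{<t}$. Hence these components have zero divergence.

*Part 2: Bound every estimator.* We use the integration by parts behind the van Trees inequality [18]. Let $\mathcal S$ be the divergence of the field plus the derivative of the joint log-density along it. Then $\mathbb E\dot f=-\mathbb E[f\mathcal S]$ for the bounded smooth functions used below. There are no boundary terms because $\varphi(\pm1)=0$.

The contributions of $u$ and $\nu$ to $\mathcal S$ have bounded second moments. Those of $\Gamma$ and $\theta$ are martingale sums, and $\varphi$ has Fisher information $\pi^2$. Therefore
$$\mathbb E\mathcal S^2\le C\Big(1+\sum_{b,k}\mathbb E\|\dot\Gamma_{b,k}\|_F^2+\sum_t\mathbb E\|\dot\theta_t\|^2/\sigma_t^2\Big).$$
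By (22), the first sum is at most $C\sum_b(\beta_b^{-2}+L_b)$. In each block, at most $k$ times $t$ have $t+k$ outside that block. So (9) and (22) bound the second sum by
$$C+C\sum_b\Big(\sum_{k\ge1}kr^{2k}(1+k)^\alpha+2^b\sum_{k>L_b}r^{2k}(1+k)^\alpha\Big).$$
This is $O(\log T)$ when $L$ is large. Hence $\mathbb E\mathcal S^2\le CT^{2\gamma}$.

Take a smooth $\psi$ with $|\psi|\le2\delta$ and a bounded derivative $\psi'\ge\mathbb 1_{[-\delta,\delta]}$. For a smooth compactly supported estimator $\hat u(x)$, the choice $f=\psi(u-\hat u)$ gives
$$\mathbb E\psi'(u-\hat u)=-\mathbb E[\psi(u-\hat u)\mathcal S].$$
Approximation in probability extends this identity to every measurable $\hat u$. Thus
$$\Pr(|u-\hat u|\le\delta)\le2\delta\sqrt{\mathbb E\mathcal S^2},\tag{23}$$
which is at most $1/2$ for $\delta=cT^{-\gamma}$. Given $\hat W$, let $W_{\hat u}$ be a nearest point of the segment. Then $|u-\hat u|\,\|\Delta\|\le2\|\hat W-W_u\|$. This proves property 3 for the ideal noise, with probability $1/2$.

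*Part 3: Replace the shared signal by a key.* We use the soft-covering lemma [19], [20]. Draw $\lceil e^{H}\rceil$ independent inputs of a channel and select one uniformly. The expected TV distance between the resulting output law and the true output law is at most
$$\Pr(\mathsf i>H/2)+e^{-H/4},$$
where $\mathsf i$ is the input–output information density.

For the channel (10), let $p$ be the output density, $p_0$ the density of $(1-\varepsilon_b)\eta_b$, and $\tilde m=m_b/(1-\varepsilon_b)$. Then
$$\mathsf i=\tfrac12\|\tilde m\|^2+\tilde m^{\mathsf T}\eta_b+\log(p_0/p).$$
The last term exceeds $z$ with probability at most $e^{-z}$. Given the filter, $\tilde m$ has covariance at most $16\varepsilon_bI$. For a small absolute $\lambda>0$, it follows that
$$\mathbb Ee^{\lambda(\|\tilde m\|^2/2+\tilde m^{\mathsf T}\eta_b)}=\mathbb Ee^{(\lambda+\lambda^2)\|\tilde m\|^2/2}\le e^{C2^b\beta_b}.$$
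So $H_b=C(2^b\beta_b+b+1)$ makes the expected TV error of block $b$ at most $2^{-b}/100$. The blocks are independent. With probability at least $3/4$ over the codebooks, their total TV error is at most $1/8$.

Obtain $\nu^{(b)}$ by rounding $\nu$ down on nested dyadic grids in $\mathbf 1^\perp$, of mesh $2^{-C(b+1)}$. Given the shared variables, this rounding is a Gaussian shift with divergence at most
$$2\sum_b\sum_{t\in\mathcal T_b}\|\nu-\nu^{(b)}\|^2/\sigma_t^2.$$
For large $C$, it adds TV error at most $1/8$. The entire keyed process is then within TV distance $1/4$ of the ideal one, which proves property 3.

By time $T$, the key consists of the indices and rounded offsets of the blocks with $2^b\le T$. Its entropy is at most
$$\sum_{2^b\le T}(H_b+1)+C\log T\le CT^{1-\gamma}.$$

*Part 4: Verify the constraints.* Given the key, the $S_t^i$ are independent Gaussians with standard deviations at least $\sigma_t/2$. Differencing acts node by node and preserves volume. So the nodes are conditionally independent, and $\xi$ has density at most $\prod_t\sigma_t^{-n}$.

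Averaged over the codebooks, $\zeta$ has exactly its ideal law. By (9) and chi-square tails, the averaged probabilities
$$p_T=\Pr\Big(\sum_{t<T}\|\xi_t\|^2/\sigma_t^2>C^2N\Big)$$
satisfy $\sum_T\sqrt T\,p_T\le1/4$ for large $C$. Hence, with probability at least $3/4$ over the codebooks, Assumption 2 holds for all $T$ with the envelope $C\sigma_t$ and $\Lambda=C$.

Gaussian tails and the Borel–Cantelli lemma give $\zeta_t\to0$ almost surely for almost all codebooks. Fix codebooks with all the above properties. Then $o_t=S_t-\nu\to0$, and
$$x_t-x_t^*=W^{t-1}\nu+o_{t-1}+\sum_{k=0}^{t-2}(W-I)W^ko_{t-2-k}.$$
This tends to zero, because $\nu\perp\mathbf 1$ and $\|(W-I)W^k\|\le2\rho^k$. ∎

### F. Proof of Theorem 3

The upper bound follows from (5) and Theorem 1.

For the lower bound, choose a unit vector $v\perp\mathbf 1,x_0$ and let $\lambda=\min\{\rho,1/n\}\le1/3$. The matrices $W_u=\Pi+u\lambda vv^{\mathsf T}$, $0\le u\le1$, lie in $\mathcal W_u$. In the notation of Appendix E,
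$$A_k=\lambda^ku^{k-1}vv^{\mathsf T},\qquad A_kx_0=0.$$
We may therefore omit the offset $\nu$, and (21) holds with $d=0$.

Let $\xi_t=\zeta_t-\zeta_{t-1}$ with $\zeta_{-1}=0$. For $t<T$, take $\zeta=\mathcal G\theta$ with $\theta$ standard Gaussian. For $t\ge T$, take independent private $\zeta_t\sim\mathcal N(0,I/t)$. The state deviation vanishes as in Appendix E.

*Part 1: No key.* Take $\mathcal G=I$ and $\dot\theta=-A\theta$. Then $\mathbb E\mathcal S^2\le CT$, and (23) gives $\mathcal E_u(T)\ge cT^{-1/2}$. This settles the range $H\le\sqrt T$.

*Part 2: A key with $H>\sqrt T$.* For $\beta\le1/4$, let $\mathcal G$ be the causal filter whose coefficients are those of the power series
$$\exp\Big(\beta\sum_{k=1}^T2^{-k}\Gamma_kz^k\,vv^{\mathsf T}\Big),$$
where the scalars $\Gamma_k$ are i.i.d. with density $\varphi$. Then $\|\mathcal G-I\|\le e^\beta-1\le2\beta$. All the matrices involved commute, so (21) is solved exactly by
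$$\dot\Gamma_k=-(2\lambda)^ku^{k-1}/\beta,\qquad\dot\theta=0.$$
Hence $\mathbb E\mathcal S^2\le C\beta^{-2}$. By (23), every estimator has error at least $c\beta$ with probability at least $1/2$.

Part 3 of Appendix E, applied to this single block, implements the noise within TV distance $1/4$ using key entropy $C(\beta T+1)$. Taking $\beta=cH/T$ keeps the entropy below $H$ for large $T$, and gives $\mathcal E_u(T)\ge cH/T$.

In both parts, the argument in Part 4 of Appendix E verifies Assumption 2 with a constant envelope and constant $\Lambda$. So $\kappa=a\log T$ is admissible for large $T$. ∎
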